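\documentclass{article}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,framed,mdframed}
\usepackage[colorlinks,linkcolor=blue!50!black,citecolor=green!40!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\colorlet{shadecolor}{gray!10}
\newenvironment{grayproof}[1][Proof]{\begin{shaded}\begin{proof}[#1]}{\end{proof}\end{shaded}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fo}{F^{\rm opt}}
\newcommand{\Po}{P^{\rm opt}}
\newcommand{\Fn}{F^{\rm new}}
\newcommand{\hI}{\hat I_i}

\title{Split optimal policy iteration for LQR problems:\\ a short convergence proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Koltai's convergence theorems for the split optimal policy iteration. The setting is an LQR problem with positive definite cost matrices, block diagonal control cost, and a stabilizable first subproblem. Each update is a block Gauss--Seidel step for a positive definite linear system that depends on the value matrix. One estimate for such steps, used twice, yields global convergence to the optimal feedback together with the local speed, which is quadratic in continuous time and linear in discrete time. We also restore a missing term in the original formula for the discrete time iteration matrix.
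\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that the inputs of a linear system are divided among several subsystems which share one quadratic cost. In the \emph{split optimal policy iteration} the subsystems take turns, and each replaces its feedback by the best reply to the present feedbacks of the others. Koltai~\cite[Theorems 1, 6, 8 and 10]{Kol14} showed that the iterates tend to the optimal feedback of the whole system if the first subproblem is controllable, and that the local speed is quadratic in continuous time and linear in discrete time.

\smallskip
Our aim is to obtain these four theorems from a single identity,
\[
\Fn-K(P)=T_i(P)\,\bigl(F-K(P)\bigr).
\]
Here $P$ is the new value matrix, $K(P)$ is the greedy feedback of the full problem, and $T_i(P)$ is an orthogonal projection. For fixed $P$, a cycle of these projections is a strict contraction, and in continuous time it is zero. Freezing $P$ at the limit of the value matrices gives global convergence. Freezing it at the optimum gives both local speeds.

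\smallskip
The proof in~\cite{Kol14}, the only earlier one known to us, rests on the analytic dependence of Riccati solutions on their data. It verifies by block matrix calculations that a fixed point solves the full Riccati equation, and then differentiates the Riccati equations of the subproblems implicitly. Both calculations are done once for continuous and once for discrete time. None of this is needed below: from control theory we use only the two textbook facts in section~\ref{sec:facts}. The argument also covers a point that~\cite{Kol14} leaves to analogy, the convergence of the feedback matrices in discrete time, where the updated rows are not a function of the value matrix alone. One formula of~\cite{Kol14} is proved in corrected form; see Remark~\ref{rem:formula}.

\smallskip
The ingredients have a long history. The monotonicity of the value matrices and their convergence by polarization are argued as in~\cite{Kol14}, where the latter step is credited to Dingfelder. Passing to the limit in a Lyapunov equation, and using that the value error is quadratic in the feedback error, are familiar from the policy iterations of Kleinman~\cite{Kle68} and Hewer~\cite{Hew71}. That a Gauss--Seidel sweep is a product of orthogonal projections is classical; see~\cite{XuZi02}.

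\smallskip
Related iterations appear in multiagent dynamic programming, where they can stop at a non-optimal policy~\cite{Ber19}, and in game theory. Closest to our viewpoint are two papers of Handwerker et al.\ on stochastic differential games. The first~\cite{Han26a} identifies the derivative of a sequential policy iteration at a Nash equilibrium as a block Gauss--Seidel iteration. The second~\cite{Han26b} collects the players' stationarity conditions into one block linear system, and linearizes simultaneous best responses. These analyses are local and use the implicit function theorem. What we add is that, for a common cost, the exact Gauss--Seidel form of the update settles the global and the local question together.

\smallskip
As in~\cite{Kol14}, theorems appear in frames and proofs are shaded.

\section{LQR problems: notation}

Let $A\in\R^{m\times m}$ and $B\in\R^{m\times r}$, and let $Q\in\R^{m\times m}$ and $R\in\R^{r\times r}$ be symmetric positive definite, written $Q,R\succ0$. The symbol $\preceq$ denotes the semidefinite order. For $F\in\R^{r\times m}$, let $V_F(x)\in[0,\infty]$ be the cost of the feedback $u=Fx$ from the initial state~$x$. The matrices $H(P)$ and $K(P)$ below are defined for all $P\succ0$, and $H(P)\succ0$.

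\subsection{Continuous time}

The dynamics is $\dot x=Ax+Bu$ and the cost is $\int_0^\infty (x^\top Qx+u^\top Ru)\,dt$. We call $F$ stabilizing if all eigenvalues of $A+BF$ have negative real part. Put
\begin{gather*}
H(P)=R,\qquad K(P)=-R^{-1}B^\top P,\\
L(F,P)=(A+BF)^\top P+P(A+BF)+Q+F^\top RF.
\end{gather*}

\subsection{Discrete time}

The dynamics is $x(t+1)=Ax(t)+Bu(t)$ and the cost is $\sum_{t\ge0}(x^\top Qx+u^\top Ru)$. We call $F$ stabilizing if all eigenvalues of $A+BF$ have modulus less than one. Put
\begin{gather*}
H(P)=R+B^\top PB,\qquad K(P)=-H(P)^{-1}B^\top PA,\\
L(F,P)=(A+BF)^\top P(A+BF)-P+Q+F^\top RF.
\end{gather*}

\subsection{Standard facts}\label{sec:facts}

In both settings $L(F,P)=0$ is the Lyapunov equation and $L(K(P),P)=0$ is the algebraic Riccati equation. We use the following results~\cite{AnMo90,LaRo95}.
\begin{itemize}
\item[(L)] If $F$ is stabilizing, the linear equation $L(F,P)=0$ has exactly one solution $P=P_F$. It satisfies $P_F\succ0$ and $V_F(x)=x^\top P_Fx$.
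\item[(R)] If $(A,B)$ is stabilizable, in particular if it is controllable, the Riccati equation has exactly one solution $\Po\succ0$. The feedback $\Fo=K(\Po)$ is stabilizing, $P_{\Fo}=\Po$, and $V_{\Fo}\le V_F$ for every $F$.
\end{itemize}
From now on every statement covers both settings, unless one of them is named.

\section{Split optimal policy iteration for LQR problems}

\subsection{Two subsystems}

The idea is already visible for two subsystems in discrete time. Let $B=(B_1\ \ B_2)$ and $R=\operatorname{diag}(R_1,R_2)$, and freeze $u_2=F_2x$. The first subsystem then faces an LQR problem with system matrix $A+B_2F_2$. If $P$ solves its Riccati equation, its optimal feedback $F_1$ is determined by
\[
(R_1+B_1^\top PB_1)\,F_1+B_1^\top PB_2\,F_2=-B_1^\top PA.
\]
This is the first block row of the system $H(P)F=-B^\top PA$, whose solution is $K(P)$. The update is therefore a Gauss--Seidel step towards $K(P)$.

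\subsection{Arbitrary number of subsystems}

Split the input into $n$ blocks, and assume throughout that $R$ is block diagonal for this splitting. No block structure is required of $A$, $B$ or $Q$. Let $\Pi_i$ be the $i$th block column of the $r\times r$ identity matrix, and let $\hI=I-\Pi_i\Pi_i^\top$. Given $F$, the $i$th subproblem is the LQR problem with data
\[
A^{(i)}=A+B\hI F,\quad B^{(i)}=B\Pi_i,\quad Q^{(i)}=Q+F^\top\hI R\hI F,\quad R^{(i)}=\Pi_i^\top R\Pi_i .
\]
If $(A^{(i)},B^{(i)})$ is stabilizable, (R) provides its optimal feedback $f$, and the update is
\[
g^i(F)=\hI F+\Pi_i f.
\]
The iteration is $F^{k+1}=g^i(F^k)$, with $i$ running cyclically through $1,\dots,n$ from any starting index. Any $n$ consecutive steps form a \emph{cycle}. We write $V^k=V_{F^k}$ and, for stabilizing $F^k$, $P^k=P_{F^k}$.

For $P\succ0$, give $\R^{r\times m}$ the inner product $\operatorname{tr}(X^\top H(P)Y)$. Its norm, and the induced operator norm, are denoted by $\|\cdot\|_P$. Define
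\begin{equation}\label{eq:T}
T_i(P)=I-\Pi_i\bigl(\Pi_i^\top H(P)\Pi_i\bigr)^{-1}\Pi_i^\top H(P).
\end{equation}
Then $T_i(P)\Pi_i=0$, the matrix $T_i(P)$ is idempotent, and $H(P)T_i(P)$ is symmetric. So $X\mapsto T_i(P)X$ is the orthogonal projection onto $\{X:\Pi_i^\top H(P)X=0\}$.

\section{Convergence: global behavior}

\begin{mdframed}
\begin{theorem}[Global convergence]\label{thm:global}
Let $Q,R\succ0$, with $R$ block diagonal. Take any $F^0$ and any starting index $i$ for which the first pair $(A^{(i)},B^{(i)})$ is controllable, or merely stabilizable. Then, in continuous and in discrete time, the iteration is well defined, and
\begin{enumerate}[(i)]
\item $F^k$ is stabilizing for every $k\ge1$;
\item $V^{k+1}(x)\le V^k(x)$ for every $k\ge0$ and every $x$;
\item $\lim_{k\to\infty}F^k=\Fo$.
\end{enumerate}
\end{theorem}
\end{mdframed}

\medskip
We prepare the proof with three lemmas. The first describes a single step.

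\begin{lemma}\label{lem:step}
Let $(A^{(i)},B^{(i)})$ be stabilizable, which holds for every $i$ if $F$ is stabilizing. Then $\Fn=g^i(F)$ is stabilizing, $V_{\Fn}\le V_F$, and
\begin{equation}\label{eq:step}
\Fn-K(P)=T_i(P)\bigl(F-K(P)\bigr)\qquad\text{for }P=P_{\Fn}.
\end{equation}
\end{lemma}

\begin{grayproof}
A feedback $h$ in the subproblem has the same closed loop matrix as $\hI F+\Pi_ih$ in the full problem. Since $R$ is block diagonal, it also has the same running cost. The choice $h=\Pi_i^\top F$ reproduces $F$, so it stabilizes the subproblem if $F$ is stabilizing. By (R) for the subproblem, $\Fn$ is stabilizing, $V_{\Fn}\le V_F$, and $P=P_{\Fn}$ is the Riccati solution of the subproblem.

The formula for the optimal feedback $f$ reads, in continuous and discrete time respectively,
\begin{align*}
0&=R^{(i)}f+{B^{(i)}}^\top P=\Pi_i^\top\bigl(R\Fn+B^\top P\bigr),\\
0&=R^{(i)}f+{B^{(i)}}^\top P\bigl(A^{(i)}+B^{(i)}f\bigr)=\Pi_i^\top\bigl(R\Fn+B^\top P(A+B\Fn)\bigr).
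\end{align*}
Both lines say that $\Pi_i^\top H(P)(\Fn-K(P))=0$. Hence $T_i(P)$ fixes $\Fn-K(P)$. It annihilates $\Fn-F=\Pi_i(f-\Pi_i^\top F)$, and \eqref{eq:step} follows.
\end{grayproof}

Next, a cycle of projections with a common $P$ contracts.

\begin{lemma}\label{lem:cycle}
Let $P\succ0$ and $T=T_{i_n}(P)\cdots T_{i_1}(P)$, where $i_1,\dots,i_n$ is an ordering of $1,\dots,n$. Then $\|T\|_P<1$. In continuous time, $T=0$.
\end{lemma}

\begin{grayproof}
An orthogonal projection strictly shortens every vector that it moves. If $\|TX\|_P=\|X\|_P$, each factor in turn must therefore fix $X$. Then $\Pi_i^\top H(P)X=0$ for all $i$, so $X=0$. Compactness of the unit sphere gives $\|T\|_P<1$. In continuous time $H(P)=R$ is block diagonal, so $T_i(P)=\hI$, and the product of all $\hI$ is zero.
\end{grayproof}

Along the iteration $P$ changes from step to step. The last lemma bounds the error made by freezing it.

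\begin{lemma}\label{lem:freeze}
For each $P\succ0$ there are $c,\delta_0>0$ with the following property. Let $F^k$ be any stabilizing matrix, and let $F^{k+1},\dots,F^{k+\ell}$ arise from it by updating the subsystems $i_1,\dots,i_\ell$, where $1\le\ell\le n$. Put $E^j=F^j-K(P)$ and $\delta=\max_{1\le s\le\ell}\|P^{k+s}-P\|_2$. If $\delta\le\delta_0$, then
\begin{equation}\label{eq:freeze}
\bigl\|E^{k+\ell}-T_{i_\ell}(P)\cdots T_{i_1}(P)\,E^k\bigr\|_P\le c\,\delta\,\bigl(1+\|E^k\|_P\bigr).
\end{equation}
\end{lemma}

\begin{grayproof}
For arbitrary $S_1,\dots,S_\ell\succ0$, compose the affine maps
\[
E\mapsto T_{i_s}(S_s)\,E+\bigl(I-T_{i_s}(S_s)\bigr)\bigl(K(S_s)-K(P)\bigr),\qquad s=1,\dots,\ell .
\]
The result is $E\mapsto ME+N$, where $M$ and $N$ are smooth, hence locally Lipschitz, functions of $(S_1,\dots,S_\ell)$. At $(P,\dots,P)$ they equal $T_{i_\ell}(P)\cdots T_{i_1}(P)$ and $0$. At $(P^{k+1},\dots,P^{k+\ell})$ the composition sends $E^k$ to $E^{k+\ell}$, by~\eqref{eq:step}. This gives \eqref{eq:freeze}, with common constants for the finitely many index sequences.
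\end{grayproof}

\begin{grayproof}[Proof of Theorem~\ref{thm:global}]
By Lemma~\ref{lem:step} and induction, the iteration is well defined and (i) and (ii) hold. In particular $(A,B)$ is stabilizable, and $\Po\preceq P^{k+1}\preceq P^k$ for $k\ge1$. Thus $x^\top P^kx$ converges for every $x$, and by polarization $P^k\to\bar P\succeq\Po\succ0$.

Let $e_k=\|F^k-K(\bar P)\|_{\bar P}$. Apply Lemmas~\ref{lem:cycle} and~\ref{lem:freeze} with $P=\bar P$ and $\ell=n$, and let $q<1$ be the largest value of $\|T\|_{\bar P}$ over all orderings. Since $P^k\to\bar P$, for every $\varepsilon\in(0,1-q)$ we have
\[
e_{k+n}\le(q+\varepsilon)\,e_k+\varepsilon\qquad\text{for all large }k .
\]
Iterating gives $\limsup_k e_k\le\varepsilon/(1-q-\varepsilon)$. As $\varepsilon$ is arbitrary, $F^k\to K(\bar P)$.

Letting $k\to\infty$ in $L(F^k,P^k)=0$ now gives the Riccati equation $L(K(\bar P),\bar P)=0$. By (R), $\bar P=\Po$ and $K(\bar P)=\Fo$.
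\end{grayproof}

\section{Convergence: local speed}

The local behavior follows from the same estimate, taken at $P=\Po$.

\medskip
\begin{mdframed}
\begin{theorem}[Local speed of convergence]\label{thm:local}
Let $Q,R\succ0$, with $R$ block diagonal, and let $(A,B)$ be stabilizable. Write $\|\cdot\|=\|\cdot\|_{\Po}$ and $T_i=T_i(\Po)$. Let $g=g^{i_n}\circ\dots\circ g^{i_1}$ be a cycle, so that $F^{k+n}=g(F^k)$, and put $T=T_{i_n}\cdots T_{i_1}$. Then $g^i$ and $g$ fix $\Fo$ and are differentiable there, with $Dg^i(\Fo)=T_i$ and $Dg(\Fo)=T$ acting by left multiplication. Moreover:
\begin{enumerate}[(a)]
\item In continuous time there is $C>0$ such that, for all $F^k$ close enough to $\Fo$,
\[
\|F^{k+n}-\Fo\|\le C\,\|F^k-\Fo\|^2 .
\]
\item In discrete time $\|T\|<1$. For every $\varrho\in(\|T\|,1)$ and all $F^k$ close enough to $\Fo$,
\[
\|F^{k+n}-\Fo\|\le\varrho\,\|F^k-\Fo\| .
\]
The factors of $T$ are
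\begin{equation}\label{eq:derivative}
Dg^i(\Fo)=\hI-\Pi_i\Bigl(R^{(i)}+{B^{(i)}}^\top\Po B^{(i)}\Bigr)^{-1}{B^{(i)}}^\top\Po B\hI .
\end{equation}
\end{enumerate}
\end{theorem}
\end{mdframed}

\begin{grayproof}
The stabilizing matrices form an open set, on which $F\mapsto P_F$ is smooth by (L) and Cramer's rule. Each function $F\mapsto x^\top P_Fx$ is minimal at $\Fo$. So the derivative of $F\mapsto P_F$ vanishes there, and $P_F-\Po=O(\|F-\Fo\|^2)$.

Let $F^k$ be near $\Fo$. Lemma~\ref{lem:step} and (R) give $0\preceq P^{k+s}-\Po\preceq P^k-\Po$ for $s\ge1$. Hence Lemma~\ref{lem:freeze} applies with $P=\Po$ and $\delta=O(\|F^k-\Fo\|^2)$, and it yields
\[
F^{k+\ell}-\Fo=T_{i_\ell}\cdots T_{i_1}\,(F^k-\Fo)+O\bigl(\|F^k-\Fo\|^2\bigr).
\]
The cases $\ell=1$ and $\ell=n$ give the fixed point property and the derivatives. The case $\ell=n$ and Lemma~\ref{lem:cycle} give the estimates in (a) and (b). Finally, $T_i\Pi_i=0$ implies $T_i=T_i\hI$. Inserting \eqref{eq:T} and using $\Pi_i^\top R\hI=0$ gives~\eqref{eq:derivative}.
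\end{grayproof}

Only $n$ different cycles occur, so $C$, $\varrho<1$ and the neighborhood can be chosen to serve all of them. In any other norm the two estimates hold with $C$ and $\varrho$ multiplied by constants of norm equivalence.

\begin{remark}[The iteration matrix]\label{rem:formula}
In~\cite[Theorem 10]{Kol14}, formula \eqref{eq:derivative} is printed without the first summand $\hI$. The printed expression is the derivative of the updated block row, that is, of $\Pi_i\Pi_i^\top g^i$. The derivative of $g^i$ itself must contain $\hI$, because $\hI g^i(F)=\hI F$, and this term has to be kept when forming the product $Dg(\Fo)$.
\end{remark}

\begin{remark}[Rate of convergence]
In discrete time, number the subsystems in the order of the cycle. Let $H=H(\Po)$, and let $D$ and $U$ be its block diagonal and strictly block upper triangular parts. If $Y=TX$, then $T_i\cdots T_1X$ has the block rows $Y_1,\dots,Y_i,X_{i+1},\dots,X_n$ and is annihilated by $\Pi_i^\top H$. Together these conditions say $(H-U)Y+UX=0$. The symmetric part of $H-U$ is $(H+D)/2\succeq R$, so
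\[
T=-(H-U)^{-1}U,\qquad \|T\|_2\le\frac{\|U\|_2}{\lambda_{\min}(R)} .
\]
The blocks of $U$ are the coupling terms ${B^{(i)}}^\top\Po B^{(j)}$, $i<j$. Thus the linear rate is small when these are small compared with $\lambda_{\min}(R)$, in line with the discussion of weak coupling in~\cite{Kol14}. The quadratic estimate of Theorem~\ref{thm:local}(a) holds in discrete time exactly when $T=0$, that is, when $B^\top\Po B$ is block diagonal.
\end{remark}

\end{document}
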